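# RATIONAL BARRIER METHODS FOR STRONGLY CONVEX STATE CONSTRAINED CONTROL: BEYOND THE SQUARE ROOT RATE WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve Schiela's $O(\sqrt\mu)$ error estimate for the central path. For strongly convex problems and barrier order $q>1$ the error is $o(\sqrt\mu)$. We then consider distributed linear-quadratic elliptic control in dimension $d\le3$, with smooth domain and coefficients, one smooth state bound, and no control bounds. If $q>1$ and the target has $\gamma\in\,]0,1]$ derivatives in $L_2$, the error is $O(\mu^\theta)$ with $\theta>1/2$. Nothing is assumed about the active set or the multiplier. When $\gamma(q-1)$ is below a threshold depending on the operator, we obtain $\theta=q(2+\gamma)/(4q+\gamma(q+1))$, the optimal worst-case exponent. The logarithmic barrier gains a power of $\mu$ for almost every constant shift of such a target. Finally, in Schiela's elliptic example every order $q\ge1$ gives strictly feasible states.

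**Key words.** interior point methods in function space, state constraints, central path, rates of convergence

**AMS subject classifications.** 90C51, 49M05, 49N60

**1. Introduction.** A barrier method approaches the solution $x_*$ of a constrained problem along the central path $\mu\mapsto x(\mu)$. The speed of this approach determines how small $\mu$ must be taken. For state constrained optimal control the basic result is due to Schiela [12, Theorems 6.3 and 6.5]. For strongly convex problems and barrier functions of any order $q\ge1$, the error is $O(\sqrt\mu)$ and the local Lipschitz constant of the path is $O(\mu^{-1/2})$.

This theory has been combined with discretization [9] and extended to gradient constraints [13]. Self-concordant barriers [11] and nonsmooth objectives [3] have also been studied, and the exponent $1/2$ reappears in recent work on the Signorini problem [7]. Refined rates are known for other methods, such as Moreau–Yosida regularization [8] and Bregman proximal iterations for second order obstacle problems [10]. For barrier methods with pure state constraints we know of no published estimate of the control error that improves on [12]. One difficulty is that, even for smooth data, the active set can be very irregular and strict complementarity can fail on a set of positive measure.

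We show that rational barriers ($q>1$) beat the square root rate in spite of such degeneracy. In the whole framework of [12] the error is $o(\sqrt\mu)$, and no better modulus holds in that generality. For distributed elliptic control without control bounds, any positive Sobolev regularity of the target improves the exponent itself. We determine the best exponent when the product of this regularity and $q-1$ is small. Outside that range we prove a gain but do not identify the best one. For the logarithmic barrier a condition on the data is unavoidable, and we give one that holds generically.

The main step is a regularity theorem for the Lagrange multiplier. In general this is only a measure; see [5], and [6] for $H^{-1}$ regularity. We prove that it has positive smoothness when its local oscillation is measured in $L_p$ with $p<1$. The proof adapts the dichotomy in Bourgain's estimate for the dimension of harmonic measure [4], and uses a dead core argument of the type found in [1]. The abstract result rests on writing the barrier as a perspective function, a form familiar from finite dimensional optimization [2].

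**2. The control problems and their barrier subproblems.**

**2.1. The abstract problem.** We use [12, Assumptions 2.1 and 2.3]. In brief, $x=(y,u)$ consists of a continuous state and a control, coupled by a well-posed linear equation. Both may be subject to pointwise bounds, and there is a Slater point. The functional $J$ is finite, convex, lower semicontinuous, and coercive on the feasible set. We also require strong convexity in some norm, as in [12, Assumption 2.4(ii)]: for some $\alpha_0>0$,
$$\alpha_0\|x-\tilde x\|^2\le J(x)+J(\tilde x)-2J\big(\tfrac12x+\tfrac12\tilde x\big)\quad\text{for all feasible }x,\tilde x.\tag{2.1}$$

For $t>0$ the barrier function of order $q$ is $l(t;\mu)=-\mu\ln t$ if $q=1$, and $l(t;\mu)=\mu^qt^{1-q}/(q-1)$ if $q>1$. It is $+\infty$ for $t\le0$. Let $F_0$ equal $J$ on the feasible set and $+\infty$ elsewhere. We obtain $F_\mu$ by adding, for each bound, the integral of $l(\cdot;\mu)$ evaluated at the slack. Each $F_\mu$ has a unique minimizer $x(\mu)$, which is bounded for bounded $\mu$ [12, Theorem 5.2]. We write $x_*=x(0)$ and $\phi(\mu)=\min F_\mu$.

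For $q>1$ and $t,\mu\ge0$, with the convention $l(t;0)=0$, we have
$$l(t;\mu)=\sup_{\varrho\ge0}\big(\mu\Psi(\varrho)-\varrho t\big),\qquad \Psi(\varrho):=\tfrac q{q-1}\varrho^{1-1/q}.\tag{2.2}$$

**2.2. The elliptic problem.** Our quantitative results concern
$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\quad y\ge\psi\ \text{ in }\overline\Omega.\tag{2.3}$$

*Assumption 2.1.* The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and smooth, $\alpha>0$, and $y_d\in L_2(\Omega)$. The operator is $A=-\operatorname{div}(\kappa\nabla\cdot)+a$, with $\kappa$ symmetric and uniformly positive definite and $a\ge0$. The functions $\kappa,a,\psi$ are smooth on $\overline\Omega$. The boundary condition is either natural, with $a\not\equiv0$, or homogeneous Dirichlet, with $\psi<0$ on $\partial\Omega$.

*Assumption 2.2.* For some $\gamma\in\,]0,1]$, the target has an extension $y_d\in L_2(\mathbb R^d)$ with $\|y_d(\cdot+h)-y_d\|_{L_2}\le C|h|^\gamma$ for all $h\in\mathbb R^d$.

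This holds for targets in $H^\gamma(\Omega)$ or $C^{0,\gamma}(\overline\Omega)$. It holds with $\gamma=1/2$ for bounded targets of bounded variation. It remains true when $\gamma$ is decreased.

Let $V$ consist of the functions in $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ that satisfy the boundary condition. Put
$$(v,w)_E=\int_\Omega\alpha\,Av\,Aw+vw,\qquad P=\alpha A^2+1,\qquad f=P\psi-y_d,$$
where $P$ is understood as a differential expression. On $V$ the norms $\|v\|_E$, $\|Av\|_{L_2}$, and $\|v\|_{H^2}$ are equivalent, and (2.1) holds with the norm $\|y\|_E$. Under Assumption 2.2 we extend $f$ to $\mathbb R^d$ so that it satisfies the same kind of estimate as $y_d$.

Let $z=y_*-\psi$ and $K=\{z=0\}$. A large constant control gives a Slater point. By the multiplier rule (cf. [5]) there is a finite measure $\lambda\ge0$, concentrated on $K$, such that
$$(y_*,v)_E-\int_\Omega y_dv=\int v\,d\lambda\quad\forall v\in V.\tag{2.4}$$
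In particular $Pz=\lambda-f$ in $\Omega$. We identify functions on $\Omega$ with measures, and write $\lambda=\lambda_a+\lambda_{\rm sing}$ for the Lebesgue decomposition.

For $y_\mu=y(\mu)$ and $z_\mu=y_\mu-\psi$, [12, Theorem 5.4 and Propositions 4.6, 4.8] give
$$(y_\mu,v)_E-\int_\Omega y_dv=\int v\,d\lambda_\mu\quad\forall v\in V,\qquad \lambda_\mu=(\mu/z_\mu)^q+m_\mu.\tag{2.5}$$
Here $m_\mu\ge0$ is a measure concentrated on the Lebesgue null set $\{z_\mu=0\}$.

**2.3. Outline.** Section 3 treats the abstract problem. Section 4 proves the regularity of $\lambda$, and section 5 converts it into rates. Section 6 shows that the results for $q>1$ are optimal in the sense described above. Section 7 deals with strict feasibility.

**3. The central path of the abstract problem.** For $q>1$ the path is controlled by second differences of the optimal value.

THEOREM 3.1. *In the setting of section 2.1 let $q>1$. Then $\phi$ is convex and nondecreasing, and its right derivative $\phi'$ satisfies*
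$$2\alpha_0\|x(\mu)-x(\nu)\|^2\le(\mu-\nu)\big(\phi'(\mu)-\phi'(\nu)\big),\qquad0\le\nu<\mu.\tag{3.1}$$
*Consequently $\|x(\mu)-x_*\|=o(\sqrt\mu)$. Moreover, for every partition $0=\nu_0<\dots<\nu_n=\mu$,*
$$\sum_{i=1}^n\frac{\|x(\nu_i)-x(\nu_{i-1})\|^2}{\nu_i-\nu_{i-1}}\le\frac{\phi'(\mu)-\phi'(0)}{2\alpha_0}<\infty.\tag{3.2}$$

*Proof.* By (2.2), $F_\mu(x)$ is jointly convex in $(x,\mu)$ and nondecreasing in $\mu\ge0$. Hence the finite function $\phi$ is convex and nondecreasing on $[0,\infty[$, and so it is continuous at $0$. Thus $\phi'$ is finite, nonnegative, and right continuous, also at $0$.

Insert $\frac12x(\mu)+\frac12x(\nu)$ into $F_{(\mu+\nu)/2}$. By (2.1) and joint convexity of the barrier terms,
$$\alpha_0\|x(\mu)-x(\nu)\|^2\le\phi(\mu)+\phi(\nu)-2\phi\big(\tfrac{\mu+\nu}2\big)\le\tfrac{\mu-\nu}2\big(\phi'(\mu)-\phi'(\nu)\big).$$
This is (3.1). The other claims follow by taking $\nu=0$ and by summation. □

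For a path proportional to $\sqrt\mu$ the sums in (3.2) are unbounded. Such paths occur for $q=1$: in (2.3) with natural boundary conditions and $\psi=y_d=0$, scaling gives $y(\mu)=\sqrt\mu\,y(1)$.

**4. Regularity of the multiplier.** From now on Assumption 2.1 holds. Let $\sigma=|\lambda-f|$ be the total variation measure on $\overline\Omega$, extended by zero. For a ball or cube $S$, let $\langle g\rangle_S$ be the mean of $g$ over $S$, and put
$$\langle\sigma\rangle_S=\sigma(S)/|S|,\qquad |g|_S=\langle g^2\rangle_S^{1/2},\qquad \operatorname{osc}_Sf=|f-\langle f\rangle_S|_S .$$

In sections 4.1 and 4.2, $B$ is a ball of radius $r\le1$ with $\overline B\subset\Omega$, and $tB$ is the concentric ball of radius $tr$. The constants there depend only on $\Omega,\kappa,a,\alpha$. Rescaling $B$ to the unit ball preserves the ellipticity and the bounds on the coefficients of $r^4P$.

**4.1. Local estimates.** The first estimate below uses complementarity. The second uses only $z\ge0$ and $|Pz|=\sigma$.

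LEMMA 4.1. *For every constant $b\ge0$,*
$$\sup_{B/2}z+r^{1/2}[z]_{C^{0,1/2}(B/2)}+\big(br^4\langle z\rangle_{B/2}\big)^{1/2}\le C\big(|z|_B+r^4|f-b|_B\big).\tag{4.1}$$
*Furthermore,*
$$|z|_{B/2}\le C\big(\langle z\rangle_{B/8}+r^4\langle\sigma\rangle_B\big).\tag{4.2}$$

*Proof.* By scaling let $B$ be the unit ball. Choose $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\eta=1$ on $\frac34B$. Test (2.4) with $\eta^4z$. Since $z=0$ on $K$,
$$\alpha\int Az\,A(\eta^4z)+b\int\eta^4z\le\int(b-f)\eta^4z.$$
We have $|A(\eta^4z)-\eta^4Az|\le C(\eta^3|\nabla z|+\eta^2z)$. Integration by parts gives $\int\eta^2|\nabla z|^2\le C\int_B(\eta^2z|Az|+z^2)$. With Young's inequality it follows that
$$\int\eta^4|Az|^2+b\int\eta^4z\le C\int_B\big(z^2+(f-b)^2\big).$$
The interior $H^2$ estimate for $A$ and the embedding $H^2\subset C^{0,1/2}$ yield (4.1).

For (4.2) let $g(\xi)=(1-|\xi|^2)_+$. Uniformly in $B$,
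$$P(g^k)=g^{k-4}\big(\alpha k^4(\kappa\nabla g\cdot\nabla g)^2+O(k^3)\big).$$
Fix $k$ so large that $P(g^k)\ge0$ on $B\setminus\frac18B$ and $P(g^k)\ge c>0$ on $\frac34B\setminus\frac18B$. Now $\int zP(g^k)=\int g^k\,d(\lambda-f)\le\sigma(B)$ and $z\ge0$. Hence
$$\int_{3B/4}z\le C\Big(\int_{B/8}z+\sigma(B)\Big).$$
Interior regularity for $P$ bounds $\|z\|_{L_2(B/2)}$ by the $H^{-2}(\frac34B)$ norms of $z$ and $Pz$. Since finite measures embed into $H^{-2}$ for $d\le3$, (4.2) follows. □

LEMMA 4.2. *There is $\delta_0>0$ with the following property. Let $B=B_r(\xi)$ and $b>0$. If $\sup_Bz\le\delta_0br^4$ and $|f-b|_{B_\rho(\xi)}\le\delta_0b$ for all $\rho\le r$, then $z(\xi)=0$.*

*Proof.* Put $M=\delta_0br^4$. By (4.1),
$$r^{1/2}[z]_{C^{0,1/2}(B/2)}\le CM,\qquad\langle z\rangle_{B/2}\le C\delta_0M.$$
If $z>M/16$ somewhere in $B/2$, the first bound gives $\langle z\rangle_{B/2}\ge cM$. This is impossible for small $\delta_0$. So the hypotheses hold again with $r/2$ in place of $r$, and induction proves the claim. □

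**4.2. Balls filled with almost active points.** We call $B$ *$(\varepsilon,\tau)$-filled* if every point of $B$ lies within distance $\varepsilon r$ of a point at which $z\le\tau r^4$.

LEMMA 4.3. *There is $\varepsilon_0>0$ such that, if $B$ is $(\varepsilon,\tau)$-filled with $\varepsilon\le\varepsilon_0$, then for every $b\ge0$*
$$\sup_{B/8}z\le Cr^4\big(e^{-c/\varepsilon}\langle\sigma\rangle_B+\varepsilon^2|f-b|_B+\tau\big).\tag{4.3}$$
*Moreover, $\lambda_a=f$ almost everywhere on $K$.*

*Proof.* Let $L>2$, $\rho=L\varepsilon r$, and $B'=B_\rho(\xi)\subset B$. Compare $z(\xi)$ with its value at an almost active point within distance $\varepsilon r$. By (4.1),
$$z(\xi)\le\tau r^4+CL^{-1/2}\Big(\sup_{B'}z+\rho^4|f-b|_{B'}\Big).$$
Fix $L$ such that $CL^{-1/2}\le\frac12$. Note that $\rho^4|f-b|_{B'}\le(L\varepsilon)^{4-d/2}r^4|f-b|_B$. With $M(t)=\sup_{tB}z$ and $T=r^4(\varepsilon^2|f-b|_B+\tau)$, we obtain $M(t)\le\frac12M(t+L\varepsilon)+CT$. Iteration gives
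$$M(\tfrac18)\le Ce^{-c/\varepsilon}M(\tfrac14)+CT.$$
On the other hand, (4.1) on $B/2$ and (4.2) show that
$$M(\tfrac14)\le C\big(M(\tfrac18)+r^4\langle\sigma\rangle_B+r^4|f-b|_B\big).$$
For small $\varepsilon$ the term with $M(\frac18)$ can be absorbed, which proves (4.3).

Let $\eta$ be a rescaled fixed cutoff function with $0\le\eta\le1$, equal to $1$ on $B/32$ and supported in $B/16$. Then
$$\Big|\int\eta\,d(\lambda-f)\Big|=\Big|\int zP\eta\Big|\le Cr^{d-4}\sup_{B/8}z.\tag{4.4}$$
Almost every $\xi\in K$ lies in $\Omega$ and is a density point of $K$, a Lebesgue point of $\lambda$, and an $L_2$ Lebesgue point of $f$. For every $\varepsilon>0$, all sufficiently small balls centered at such a point are $(\varepsilon,0)$-filled. Also $\langle\sigma\rangle_B$ and $|f|_B$ stay bounded as $r\to0$. By (4.3) with $b=0$, the right-hand side of (4.4) is $o(r^d)$. Thus $\lambda_a(\xi)=f(\xi)$. □

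In a filled ball, (4.4) says that $\lambda$ is weakly close to $f$. We need closeness in total variation.

LEMMA 4.4. *There is $\varepsilon_1>0$ such that, if $B$ is $(\varepsilon,\tau)$-filled with $\varepsilon\le\varepsilon_1$, then*
$$\langle\sigma\rangle_{B/32}\le CR,\qquad R:=e^{-c/\varepsilon}\langle\sigma\rangle_B+\operatorname{osc}_Bf+\tau.$$

*Proof.* Let $b=\langle f\rangle_B=b_+-b_-$. Estimate (4.3), applied with $b_+$, gives $\sup_{B/8}z\le Cr^4(R+\varepsilon^2b_-)$. Since $\lambda\ge0$,
$$\int\eta\,d(\lambda-f)\ge-b\int\eta-Cr^d\operatorname{osc}_Bf.$$
With (4.4) we get $b_-\le C(R+\varepsilon^2b_-)$. Hence $b_-\le CR$ for small $\varepsilon$, and so
$$\sup_{B/8}z\le Cr^4R.\tag{4.5}$$

By Lemma 4.3, the negative part of $\lambda-f$ is $f_+1_{\{z>0\}}$. Therefore $\sigma=(\lambda-f)+2f_+1_{\{z>0\}}$. Let $G=\{z>0\}\cap B/16$. From (4.4) and (4.5),
$$\sigma(B/32)\le Cr^dR+2b_+|G|.$$
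If $b\le C_0R$, with a constant $C_0\ge1$ still to be fixed, we are done.

Otherwise, for $C_0$ large enough, (4.5) gives $z\le\delta_0b(r/16)^4$ on $B/8$. By Lemma 4.2, every $\xi\in G$ then has a radius $\rho\le r/16$ with $|f-b|_{B_\rho(\xi)}>\delta_0b$. The Hardy–Littlewood maximal inequality, applied to $(f-b)^21_B$, yields
$$|G|\le Cr^d(\operatorname{osc}_Bf)^2/b^2\le Cr^dR/b.\qquad\square$$

**4.3. Summation over scales.** We measure the oscillation of the multiplier by
$$\omega_r(\xi)=r^{-d}\inf_{c\in\mathbb R}|\lambda-c|\big(B_r(\xi)\cap\overline\Omega\big),\qquad\xi\in\overline\Omega.$$
From here on, constants $C$ may depend on all data and exponents, but not on $\mu$ or on the scale.

THEOREM 4.5. *There is $\beta>0$, depending only on $\Omega,\kappa,a,\alpha$, with the following property. If Assumptions 2.1 and 2.2 hold, $0<p<1$, and $\gamma p\le\beta(1-p)$, then*
$$\int_\Omega\omega_r^p+\int_{\{0<z\le r^5\}}|f|^p\le Cr^{\gamma p},\qquad0<r\le1.\tag{4.6}$$

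*Proof.* Let $N$ be a large multiple of $512$. Consider nested grids of half-open cubes of side $r_j=N^{-j}$, with an arbitrary origin. Let $\mathcal K_j$ consist of the cubes of side $r_j$ that contain a point of $\overline\Omega$ with $z\le r_j^5$. The parent of a cube in $\mathcal K_{j+1}$ belongs to $\mathcal K_j$. Put
$$w(S)=|S|^{1-p}\sigma(S)^p,\qquad Z_j=\sum_{Q\in\mathcal K_j}w(Q).$$
By Hölder's inequality, $w$ is superadditive on disjoint sets. For $Q\in\mathcal K_j$, let $w'(Q)$ be the sum of $w$ over the children of $Q$ that belong to $\mathcal K_{j+1}$. We take $j\ge j_0$, where $r_{j_0}$ is small in terms of $\Omega$.

*Case 1: some child of $Q$ is not in $\mathcal K_{j+1}$.* Then superadditivity gives
$$w'(Q)\le(1-N^{-d})^{1-p}w(Q).\tag{4.7}$$

*Case 2: all children of $Q$ are in $\mathcal K_{j+1}$.* Let $B$ be the concentric ball of radius $r_j/4$. Then $\overline B\subset\Omega$. Indeed, otherwise smoothness of $\partial\Omega$ would give a ball of radius $r_j/10$ in $Q\setminus\overline\Omega$, and this ball would contain a child.

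The ball $B$ is $(4\sqrt d/N,\,256r_j)$-filled. The concentric cube $Q^\circ$ of side $r_j/256$ lies in $B/32$ and is a union of children. For large $N$, Lemma 4.4 gives
$$\langle\sigma\rangle_{Q^\circ}\le C_1\big(e^{-c_1N}\langle\sigma\rangle_Q+\operatorname{osc}_Qf+r_j\big),$$
where $C_1,c_1>0$ depend only on $\Omega,\kappa,a,\alpha$. If the first term in the bracket is at most the sum of the other two, then
$$w'(Q)\le w(Q)\le e^{c_1N}|Q|(\operatorname{osc}_Qf+r_j)^p.\tag{4.8}$$

Otherwise $\langle\sigma\rangle_{Q^\circ}\le\delta\langle\sigma\rangle_Q$, where $\delta=2C_1e^{-c_1N}<1$ for large $N$. With $t=256^{-d}$ we then have
$$w'(Q)\le w(Q^\circ)+w(Q\setminus Q^\circ)\le e^{H(p)}w(Q),\qquad e^{H(p)}:=t\delta^p+(1-t)\Big(\frac{1-t\delta}{1-t}\Big)^p,\tag{4.9}$$
because the last expression increases with $\delta\in[0,1]$.

*Choice of $N$ and $\beta$.* The function $H$ is convex, with $H(0)=H(1)=0$ and $H'(0)\le t\ln\delta+1$. Since $\ln\delta$ decreases linearly in $N$, we can fix $N$ such that $H'(0)<-2\ln N$. Choose $p_0\in\,]0,1[$ with $H(p_0)\le-2p_0\ln N$. By convexity,
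$$H(p)\le-2\min\{p,\,p_0(1-p)\}\ln N .$$
Set $\beta=\min\{p_0,\,N^{-d}/(2\ln N)\}$. Since $\gamma\le1$ and $\gamma p\le\beta(1-p)$, the factors in (4.7) and (4.9) are both at most $N^{-2\gamma p}$.

*Iteration.* Assumption 2.2 gives $\sum_Q|Q|(\operatorname{osc}_Qf)^2\le Cr_j^{2\gamma}$, where the sum runs over the cubes of side $r_j$. The cubes in $\mathcal K_j$ have bounded total volume, so
$$\sum_{Q\in\mathcal K_j}|Q|(\operatorname{osc}_Qf+r_j)^p\le Cr_j^{\gamma p}.\tag{4.10}$$
Thus $Z_{j+1}\le N^{-2\gamma p}Z_j+Cr_j^{\gamma p}$. As $Z_{j_0}\le C\sigma(\overline\Omega)^p$, we conclude that $Z_j\le Cr_j^{\gamma p}$, uniformly in the origin of the grids.

It suffices to prove (4.6) for small $r$. Choose $j$ with $r_{j+1}<4r\le r_j$. Since $\sigma=|f|$ on $\{z>0\}$, Hölder's inequality bounds the second integral in (4.6) by $Z_j$.

If $B_r(\xi)$ misses $K$, then $\omega_r(\xi)=0$. Otherwise $B_r(\xi)$ lies in a cube $Q\in\mathcal K_j$ of one of the $2^d$ grids with origin in $\{0,r_j/2\}^d$. In that case $\omega_r(\xi)\le C(\langle\sigma\rangle_Q+\operatorname{osc}_Qf)$. The bound on $Z_j$ and (4.10) complete the proof. □

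**5. Rates of convergence for the elliptic problem.**

**5.1. Local averages of the multiplier.** For small $r$ we need a smooth partition of unity $\eta_i\ge0$ on $\overline\Omega$. Its supports have diameter less than $r$ and bounded overlap, and
$$r|\nabla\eta_i|+r^2|\nabla^2\eta_i|\le C,\qquad\int_\Omega\eta_i\ge cr^d,\qquad\kappa\nabla\eta_i\cdot n=0\ \text{ on }\partial\Omega.$$

To construct it, take a maximal $r/10$-separated set of points $\xi_i\in\overline\Omega$. Take cutoff functions equal to $1$ on $B_{r/5}(\xi_i)$ and supported in $B_{r/4}(\xi_i)$. Near $\partial\Omega$ use the coordinates $(\xi',t)\mapsto\xi'-t\kappa(\xi')n(\xi')$, and compose the cutoff functions with
$$(\xi',t)\mapsto\big(\xi',cr\,\vartheta(t/(cr))\big).$$
Here $\vartheta$ is smooth, $0\le\vartheta(t)\le t$, $\vartheta=0$ near $0$, and $\vartheta(t)=t$ for $t\ge1$. For small $c$ this map moves points by at most $r/10$. Dividing the composed functions by their sum gives the $\eta_i$.

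Put $\lambda_i=\int\eta_i\,d\lambda/\int_\Omega\eta_i$. For $\xi\in\operatorname{supp}\eta_i\cap\operatorname{supp}\eta_k$, the definition of $\omega_r$ gives
$$\int\eta_i\,d|\lambda-\lambda_i|\le2r^d\omega_r(\xi),\qquad|\lambda_i-\lambda_k|\le C\omega_r(\xi).\tag{5.1}$$
For $p$ as in Theorem 4.5 and $s>0$, we also have
$$W(r,s):=\int_\Omega\min\{1,\omega_r/s\}\le C(r^\gamma/s)^p.\tag{5.2}$$

In the Dirichlet case we fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$. In the natural case we put $\zeta=1$. Then $\zeta v\in V$ for every $v\in H^2(\Omega)$ with vanishing conormal derivative.

**5.2. Rational barriers.** Define
$$\theta(q,\gamma)=\frac{q(2+\gamma)}{4q+\gamma(q+1)}=\frac12+\frac{\gamma(q-1)}{8q+2\gamma(q+1)}.$$

THEOREM 5.1. *Suppose that Assumptions 2.1 and 2.2 hold. Let $q>1$ and $\mu_0>0$, and let $\beta$ be as in Theorem 4.5. Put $\theta=\theta\big(q,\min\{\gamma,\beta/(q-1)\}\big)>\frac12$. Then*
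$$\|y(\mu)-y_*\|_{H^2}+\|u(\mu)-u_*\|_{L_2}\le C\mu^\theta,\qquad0<\mu\le\mu_0.$$
*Moreover, in these norms the sums in (3.2) are at most $C\mu^{2\theta-1}$.*

*Proof.* After decreasing $\gamma$, we may assume $\gamma(q-1)\le\beta$. Then Theorem 4.5 applies with $p=1-1/q$. It suffices to consider small $\mu$. We write $l=l(\cdot;\mu)$.

*Step 1: reduction to a comparison function.* Regard $J$ as a function of the state. By (2.4),
$$J(y)-J(y_*)=\tfrac12\|y-y_*\|_E^2+\int(y-y_*)\,d\lambda\qquad\forall y\in V.$$
We have $\int(y_\mu-y_*)\,d\lambda=\int z_\mu\,d\lambda\ge\int_\Omega z_\mu\lambda_a$. Put $S=\int_\Omega\Psi(\lambda_a)$. Then (2.2) gives
$$\tfrac12\|y_\mu-y_*\|_E^2\le\Delta(\mu):=\phi(\mu)-\phi(0)-\mu S.\tag{5.3}$$

Let $0\le v\in H^2(\Omega)$ have vanishing conormal derivative, and insert $y_*+\zeta v$ into $F_\mu$. Since $z$ is bounded away from zero where $\zeta\ne1$,
$$\Delta(\mu)\le C\|v\|_{H^2}^2+C\mu^q+\mathcal G(v),\qquad\mathcal G(v):=\int v\,d\lambda+\int_\Omega l(v)-\mu S.\tag{5.4}$$

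*Step 2: decomposition into levels.* Let $dm=\frac\mu qs^{-1-1/q}\,ds$ on $]0,\infty[$, so that $\mu\Psi(\varrho)=\int\min\{\varrho,s\}\,dm(s)$. We seek $v$ in the form $v=\int\chi_s\,dm(s)$, with functions $0\le\chi_s\le1$ on $\overline\Omega$.

Since $\min\{\varrho,s\}\le\chi_s\varrho+(1-\chi_s)s$, formula (2.2) yields $l(v)\le\int s(1-\chi_s)\,dm(s)$. As measures on $\overline\Omega$,
$$\lambda-\min\{\lambda_a,s\}=(\lambda-s)_+,\qquad s-\min\{\lambda_a,s\}=(\lambda-s)_-.$$
Therefore
$$\mathcal G(v)\le\int g(s)\,dm(s),\qquad g(s):=\int\chi_s\,d(\lambda-s)_++\int(1-\chi_s)\,d(\lambda-s)_-.\tag{5.5}$$

We let $\chi_s$ approximate the indicator of $\{\lambda<s\}$, on a length scale that shrinks as $s$ grows. Define $h$ by $\mu^q=h^{4q+\gamma(q+1)}$. For $j\ge0$ put
$$\rho_j=2^{-j}h,\qquad s_j=2^{4qj/(q+1)}h^\gamma,\qquad\ell_j=m([s_j,\infty[)=\mu s_j^{-1/q}.$$
Then
$$\ell_j=s_j\rho_j^4,\qquad\ell_js_j=\mu s_j^p,\qquad\mu^q\le\mu h^{\gamma p}=h^{4+2\gamma}=\mu^{2\theta}.$$
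With $W_j=W(\rho_j,s_j)$, estimate (5.2) becomes
$$\ell_js_jW_j\le C\mu\rho_j^{\gamma p}=C2^{-j\gamma p}\mu^{2\theta}.\tag{5.6}$$

For $s<s_0$ let $\chi_s=0$. For $s_j\le s<s_{j+1}$ use the partition of unity of scale $\rho_j$, and let $\chi_s=\sum_{i:\lambda_i<s}\eta_i$.

*Step 3: estimate of $\mathcal G(v)$.* For $s<s_0$ we have $g(s)\le s|\Omega|$. These levels contribute at most $C\mu s_0^p=C\mu^{2\theta}$ to (5.5).

For $s_j\le s<s_{j+1}$, the choice of $\chi_s$ gives
$$g(s)=\sum_i\min\Big\{\int\eta_i\,d(\lambda-s)_+,\ \int\eta_i\,d(\lambda-s)_-\Big\}.$$
The second entry is at most $s\int_\Omega\eta_i$. Also, one of the measures $(\lambda-s)_\pm$ is at most $|\lambda-\lambda_i|$, depending on the sign of $s-\lambda_i$. By (5.1), the $i$th term is therefore at most $C\int_\Omega\eta_i\min\{s,\omega_{\rho_j}\}$. Since $s_{j+1}\le16s_j$, we get $g(s)\le Cs_jW_j$. Now (5.6) yields
$$\mathcal G(v)\le C\mu^{2\theta}+C\sum_j\ell_js_jW_j\le C\mu^{2\theta}.$$

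*Step 4: estimate of $\|v\|_{H^2}$.* We have $v=\sum_jv_j$, where, with the partition of scale $\rho_j$,
$$v_j=\sum_iG_j(\lambda_i)\eta_i,\qquad G_j(t)=m\big(]t,\infty[\,\cap[s_j,s_{j+1}[\big).$$
The function $G_j$ takes values in $[0,\ell_j]$ and has Lipschitz constant at most $\ell_j/s_j$. The derivatives of $\sum_i\eta_i$ vanish, so (5.1) gives
$$|\nabla v_j|+|\nabla^2v_j|\le C\ell_j\rho_j^{-2}\min\{1,\omega_{\rho_j}/s_j\}.$$
Since $\ell_j^2\rho_j^{-4}=\ell_js_j$, it follows from (5.6) that
$$\sum_j\|v_j\|_{H^2}\le C\sum_j\big(\ell_j+(\ell_js_jW_j)^{1/2}\big)\le C\mu^\theta.$$
Hence $v$ is admissible in (5.4), and $\Delta(\mu)\le C\mu^{2\theta}$. The error estimate follows from (5.3).

Finally, $0\le\Delta(\mu)\le C\mu^{2\theta}$ shows that $\phi'(0)=S$. By convexity, $\phi'(\mu)-S\le\Delta(2\mu)/\mu\le C\mu^{2\theta-1}$. This bounds the sums in (3.2). □

**5.3. The logarithmic barrier.** The example after Theorem 3.1 has $f=0$. Under our assumptions, small values of $|f|$ are the only obstruction to a better rate.

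THEOREM 5.2. *Suppose that Assumptions 2.1 and 2.2 hold, and let $q=1$. There is $\delta>0$ such that, for small $\mu$,*
$$\|y(\mu)-y_*\|_E^2\le C\mu\big(\mu^\delta+|\{\xi\in\Omega:|f(\xi)|\le\mu^\delta\}|\big).$$
*In particular, the error is $o(\sqrt\mu)$ if $f\ne0$ almost everywhere. For almost every $c\in\mathbb R$, the problem with target $y_d+c$ has error $O(\mu^{(1+\delta)/2})$.*

*Proof.* Let $p=\beta/(1+\beta)$, $r=\mu^{1/20}$, and $s=r^{\gamma/2}$. With the partition of scale $r$, put
$$v=\mu\zeta\sum_i\frac{\eta_i}{\lambda_i+s}.$$
Then $\|v\|_E^2\le C\mu^2s^{-2}r^{-4}\le C\mu^{7/4}$.

Let $e=y_\mu-y_*$, and test the difference of (2.5) and (2.4) with $e-v$. We have $e-v\le0$ on $\{z_\mu=0\}$ and $e=z_\mu\ge0$ on $K$. Almost everywhere on $K$ we have $\lambda_a=f\ge0$ and
$$(\mu/e-f)(e-v)\le(\sqrt\mu-\sqrt{fv})^2\le|\mu-fv|.$$
Consequently,
$$\tfrac12\|e\|_E^2\le\tfrac12\|v\|_E^2+\mu\int_{\{z>0\}}\min\{1,\|e\|_\infty/z\}+\int_K|\mu-fv|+\int v\,d\lambda_{\rm sing}.\tag{5.7}$$

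By [12, Theorem 6.3], $\|e\|_\infty\le C\sqrt\mu$. Splitting at $z=r^5$ and using (4.6), we bound the first integral in (5.7) by
$$C\mu^{1/4}+|\{|f|\le s\}|+C(r^\gamma/s)^p.$$

On $K$ we have $\frac s{\lambda_i+s}\le\frac s{f+s}+\frac{|f-\lambda_i|}{\lambda_i+s}$. The last two terms of (5.7) are therefore at most
$$2\mu\sum_i\frac{\int\eta_i\,d|\lambda-\lambda_i|}{\lambda_i+s}+\mu\int_K\frac s{f+s}\le C\mu\big(W(r,s)+\sqrt s+|\{|f|\le\sqrt s\}|\big).$$
Here we used (5.1) and $\int\eta_i\,d|\lambda-\lambda_i|\le2\lambda_i\int_\Omega\eta_i$. By (5.2), the estimate follows with $\delta=\gamma p/80$.

Shifting the target by $c$ replaces $f$ by $f-c$. The image of Lebesgue measure on $\Omega$ under $f$ has a finite derivative at almost every $c$. For such $c$ we have $|\{|f-c|\le t\}|=O(t)$, which proves the last claim. □

**6. Optimality of the exponents.** In this section the boundary condition is natural and $\psi=0$. We take $y_d=-f$ with $f\ge0$, so that $y_*=u_*=0$. Fix a nonnegative function $\varphi\in C_c^\infty(B_{1/2}(0))$ with $\varphi\ne0$.

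LEMMA 6.1. *There is $c>0$, independent of $f$, with the following property. Let $B=B_h(\xi)\subset\Omega$, $h\le1$, and $\tau>0$. If $f=\tau\varphi((\cdot-\xi)/h)$ on $B$ and $\mu^q=\tau^{q+1}h^{4q}$, then*
$$\|y_\mu\|_{H^2(B)}\ge c\tau h^{2+d/2}.$$

*Proof.* Otherwise there is a sequence of such configurations with $\|y_\mu\|_{H^2(B)}=o(\tau h^{2+d/2})$. On $B_1(0)$ put $\hat y=y_\mu(\xi+h\,\cdot)/(\tau h^4)$, and let $\hat\lambda$ be the pullback of the measure $\lambda_\mu/(\tau h^d)$. By (2.5), $\hat\lambda\to\varphi$ in the sense of distributions. Also $\hat\lambda\ge\hat y^{-q}$, with equality on $\{\hat y>0\}$.

Since $\nabla^2\hat y\to0$ in $L_2$, there are affine functions $g$ such that $\hat y-g\to0$ uniformly. From $\hat y\ge0$ we get $|\nabla g|\le g(0)+o(1)$.

If $g(0)\to\infty$ along a subsequence, then $\hat\lambda\to0$ on $B_{1/2}(0)$. This contradicts $\varphi\ne0$. If $g(0)$ stays bounded, then $\hat\lambda\ge c>0$ on $B_1(0)$. This contradicts $\varphi=0$ outside $B_{1/2}(0)$. □

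THEOREM 6.2. *Suppose that Assumption 2.1 holds with natural boundary conditions and $\psi=0$. Let $q>1$ and $0\le\gamma\le1$, and let $\epsilon(\mu)\to0$ as $\mu\to0$. Then there are a target $y_d\in C^{0,\gamma}(\overline\Omega)$, continuous if $\gamma=0$, and a sequence $\mu_k\to0$ such that*
$$\|u(\mu_k)-u_*\|_{L_2}\ge\epsilon(\mu_k)\,\mu_k^{\theta(q,\gamma)}.$$

*Proof.* Take disjoint balls $O_k\subset\Omega$. For small $h_k$, place at least $c|O_k|h_k^{-d}$ disjoint balls of radius $h_k$ in $O_k$. Define $f$ on each of them as in Lemma 6.1, with $\tau_k=h_k^\gamma/k$, and put $f=0$ elsewhere. The bumps have disjoint supports, and their $C^{0,\gamma}$ norms are at most $C/k$. So $f$ has the required regularity.

Let $\mu_k^q=\tau_k^{q+1}h_k^{4q}$. Then $\mu_k^{\theta(q,\gamma)}\le h_k^{2+\gamma}$. Summing the squares of the estimates of Lemma 6.1 over the balls in $O_k$, we obtain
$$\|u(\mu_k)\|_{L_2}\ge c\|y(\mu_k)\|_{H^2}\ge c\,k^{-1}|O_k|^{1/2}\mu_k^{\theta(q,\gamma)}.$$
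The factor $c\,k^{-1}|O_k|^{1/2}$ does not depend on the radii. It remains to choose each $h_k$ so small that $\epsilon(\mu_k)$ is below this factor. □

The case $\gamma=0$ shows that no better modulus can replace $o(\sqrt\mu)$ in Theorem 3.1. It also shows that Assumption 2.2 cannot be dropped from Theorem 5.1. For $0<\gamma(q-1)\le\beta$, the exponent in Theorem 5.1 is the largest possible.

**7. Strict feasibility for every barrier order.** Orders close to $1$ lie in the range where our exponent is optimal. In [12, Theorem 7.2(iv)], however, strict feasibility is obtained only for $q>d$. Arguments based on Hölder continuity of the state need a restriction of this kind; see also [3, Remark 3.3]. The adjoint equation allows us to remove it.

THEOREM 7.1. *Suppose that Assumption 2.1 holds with natural boundary conditions and $\psi=0$. A Lipschitz lower bound on the control may be added, as in [12, section 5.4]. For every $q\ge1$ and $\mu_0>0$ there is $C$ such that*
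$$y(\mu)\ge e^{-C/\mu}\quad\text{in }\overline\Omega,\qquad0<\mu\le\mu_0.$$
*In particular, the optimality system has no measure part.*

*Proof.* Write $y=y(\mu)$ and $u=u(\mu)$. By [12, Theorem 5.7], or by (2.5) if there is no control bound, there are an adjoint state $p_\mu$ and a measure $\lambda_\mu\ge(\mu/y)^q$ with
$$Ap_\mu=\lambda_\mu-(y-y_d),\qquad\alpha u\ge p_\mu.$$
The operator $A^{-1}$ preserves positivity, and by duality it does so for measures too. Hence $\pi:=A^{-1}\lambda_\mu\ge0$. Both $y$ and $A^{-1}(y-y_d)$ are bounded in $L_\infty$, uniformly in $\mu$. Therefore
$$-\operatorname{div}(\kappa\nabla y)=u-ay\ge\pi/\alpha-C\ge-C.\tag{7.1}$$

For $\varepsilon>0$ the function $w=-\ln(y+\varepsilon)$ belongs to $V$. By (7.1) and the inequality $-\ln t\le1/t$,
$$Aw=\frac{\operatorname{div}(\kappa\nabla y)}{y+\varepsilon}-\frac{\kappa\nabla y\cdot\nabla y}{(y+\varepsilon)^2}+aw\le\frac Cy\le\frac C\mu(1+\lambda_\mu).$$
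Apply $A^{-1}$ and let $\varepsilon\to0$. This gives $\mu\ln(1/y)\le C(1+\pi)$. Returning to (7.1), we find
$$-\operatorname{div}(\kappa\nabla y)\ge c\mu\ln(1/y)-C.$$
For a suitable $C'$, the right-hand side is at least $1$ wherever $y<t:=e^{-C'/\mu}$. Testing with $(t-y)_+$ yields
$$\int_\Omega(t-y)_+\le-\int_{\{y<t\}}\kappa\nabla y\cdot\nabla y\le0.$$
Thus $y\ge t$. □

This is consistent with the counterexample in [12, section 7.1], where the control is a single scalar.

**8. Conclusion and outlook.** For strongly convex problems, rational barriers always converge faster than $\sqrt\mu$. For the elliptic problem (2.3), any positive smoothness of the target turns this into a better exponent, however degenerate the solution is.

Two questions remain open. The threshold $\beta$ produced by our proof is small, and we have not determined the best exponent when $\gamma(q-1)>\beta$. The proof of Theorem 5.1 uses the threshold only through (4.6), so a wider range in Theorem 4.5 would carry over directly. Also, control bounds are covered by Theorems 3.1 and 7.1 but not by the power rates of section 5.
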